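\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Restricted Isometries of Random Feature Matrices:\\ The Gaussian Rate and the Exact Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that random feature matrices satisfy the restricted isometry property with as few samples as Gaussian matrices. Consider any bounded feature map, with any distributions for the data and the weights, and let $\lambda$ be the top eigenvalue of its kernel operator. If $N$ is the number of features and $N\lambda$ is polynomially small, then $m\asymp\eta^{-2}s\log(eN/s)$ samples determine the norm of every $s$-sparse expansion to accuracy $\eta$. For Fourier features this removes all three extra logarithms from a theorem of Chen and Schaeffer. It also shows that a random submatrix with $N$ columns of a Fourier or Hadamard matrix of order $N^{1+\epsilon}$ attains the optimal rate, while order $N^{1+o(1)}$ is not enough in general. With random signs, the bound extends to arbitrary sets in terms of their Gaussian width. For Fourier features whose number is subexponential in the dimension we also find the constant: if $1\ll s\ll N$ and $m\asymp s\log(N/s)$, the restricted isometry constant satisfies $\delta_s-\log(1+\delta_s)=s\log(N/s)/m+o(1)$.
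\end{abstract}

\section{Introduction}

A random feature model is a linear combination of $N$ functions $\phi(\cdot,\omega_k)$ whose weights $\omega_k$ are sampled once and then frozen \cite{RR}. Fitting it to data $x_1,\dots,x_m$ leads to the matrix $\A\in\C^{m\times N}$ with entries $\phi(x_j,\omega_k)$. When data are scarce, one takes $N\gg m$ and looks for an expansion with only $s$ significant coefficients \cite{Hashemi,SHRIMP,ACW}. Guarantees for this approach rest on the restricted isometry constant
\[
\delta_s:=\sup\left\{\left|\tfrac1m\|\A c\|_2^2-1\right| : \|c\|_2=1,\ \|c\|_0\le s\right\}.
\]

Chen and Schaeffer \cite[Theorem 4.3]{CS} studied the Fourier features $\exp(i\langle x,\omega\rangle)$ with Gaussian data and weights. They proved that $\delta_s\le\eta$ with high probability when
\begin{equation}\label{eq:old}
m\gtrsim \eta^{-2}\,s\,\log^2(s)\,\log(m)\,\log(N),
\end{equation}
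provided that $N$ stays below a threshold which is exponential in the dimension. A matrix with independent Gaussian entries needs only
\begin{equation}\label{eq:gauss}
m\gtrsim \eta^{-2}\,s\log(eN/s),
\end{equation}
and for small fixed $\eta$ no matrix does better \cite{FPRU,FR}. There is reason to doubt that random features can reach \eqref{eq:gauss}. Their rows are far from subgaussian, and for subsampled Walsh matrices an additional logarithm is necessary \cite{BLLMR}.

We prove that random features do reach \eqref{eq:gauss}, and that Fourier features even share the Gaussian constant. The mechanism is the symmetry between data and weights which \cite{CS} used to pass between the underparameterized and overparameterized regimes. We use both sources of randomness in a single estimate.

\subsection{Some Related Work}

Once the weights are fixed, $\A$ is the sampling matrix of a bounded, nearly orthonormal system. The restricted isometry property (RIP) of such matrices was studied in \cite{CT,RV,Bou14}, and the proof of \eqref{eq:old} adapts \cite{RV}. The best published bounds that we know of have order $s\log^2(s)\log(N)$ for fixed $\eta$. They are due to Haviv and Regev \cite{HR} and, for Riesz systems, to Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR}. The lower bound $s\log(s)\log(N/s)$ of \cite{BLLMR} shows that boundedness and orthonormality alone cannot give \eqref{eq:gauss}. The case $s=N$ of random features is treated in \cite{CS,CSW} with $m\gtrsim N\log N$.

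Structured matrices with the optimal number of rows, and with faster multiplication than the examples below, have been built by composing several random transforms \cite{AR,JPSSS}. Embeddings of general sets follow from the RIP at a logarithmic cost \cite{KW,ORS}. Upper bounds with explicit constants for Gaussian matrices are given in \cite{BCT}.

The closest precedents for our method are Bourgain's solution of the $\Lambda(p)$ problem \cite{Bou89} and its extension by Talagrand \cite{Tal95}. Talagrand already combined uniform convexity with polynomial undersampling in order to cancel a logarithm. Lemma~\ref{lem:sample} is an estimate of that type whose dependence on the convexity constant is linear, as \eqref{eq:gauss} requires. Its proof uses sample compression \cite{LW} and the progress argument for $p$-norm and totally corrective learning algorithms \cite{GLS,WLR}. It also resembles the counting of independent sets in expanders \cite{AlonRodl}. The greedy selection in Lemma~\ref{lem:sharp} is in the spirit of \cite{Pisier,Nisan}. The lower bound in Theorem~\ref{thm:exact} uses a truncated second moment in the style of \cite{MNSZ}, amplified by concentration as in \cite{Frieze}.

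\subsection{Our Contributions}

\begin{itemize}
\item We prove the rate \eqref{eq:gauss} for every bounded feature map under one spectral condition (Theorem~\ref{thm:rate}). No smoothness, group structure or Gaussianity is needed. The theorem also covers arbitrary sets of coefficient vectors.
\item We determine the limit of $\delta_s$ for Fourier features, with matching upper and lower bounds (Theorem~\ref{thm:exact}). We are not aware of an earlier exact value for a Fourier-type ensemble.
\item We show that discarding all but a polynomially small random fraction of the columns of a flat unitary matrix removes the extra logarithms from its RIP (Corollary~\ref{cor:unitary}). For Walsh matrices a polynomially small fraction is necessary (Proposition~\ref{prop:walsh}).
\item We obtain a risk bound for sparse regression from $O(s\log(eN/s))$ samples (Corollary~\ref{cor:risk}).
\end{itemize}

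\subsection{Notation}

Write $[N]=\{1,\dots,N\}$ and let $\Sigma_s$ be the set of $s$-sparse unit vectors in $\C^N$. A $\kappa$-net of $\Sigma_s$ means a union of $\kappa$-nets of the coordinate spheres, with at most $\binom Ns(1+2/\kappa)^{2s}$ points in total. For a Hermitian form $Q$, the supremum of $|Q|$ on $\Sigma_s$ is at most $(1-2\kappa)^{-1}$ times its maximum on the net. The Gaussian width of $T\subset\C^N$ is $w(T)=\E\sup_{c\in T}\re\langle G,c\rangle$, where $G$ is a standard complex Gaussian vector. We abbreviate $\phi_k=\phi(\cdot,\omega_k)$ and set
\[
f_c(x)=\sum_{k=1}^Nc_k\,\phi(x,\omega_k),\qquad g_v(\omega)=\sum_{j=1}^mv_j\,\phi(x_j,\omega).
\]
The value of a constant $C$ may change from line to line.

\section{Restricted Isometry Constants of Random Feature Maps and Insights}\label{sec:main}

\subsection{Main Results}

\begin{assumption}\label{ass}
$(\mathcal X,\mu)$ and $(\Omega,\rho)$ are standard Borel probability spaces, and $\phi:\mathcal X\times\Omega\to\C$ is measurable with $|\phi|\le B$. The data $x_1,\dots,x_m\sim\mu$ and the weights $\omega_1,\dots,\omega_N\sim\rho$ are all independent.
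\end{assumption}

Let $\K=\E_x[\frac1m\A^*\A]$, so that $c^*\K c=\|f_c\|_{L^2(\mu)}^2$. Let $\lambda=\lambda(\phi)$ be the smallest number such that
\begin{equation}\label{eq:lambda}
\int\left|\int\phi(x,\omega)h(x)\,d\mu(x)\right|^2d\rho(\omega)\le\lambda\,\|h\|_{L^2(\mu)}^2\qquad\text{for all }h .
\end{equation}
This is the top eigenvalue of the integral operator with kernel $\E_\omega[\phi(x,\omega)\overline{\phi(x',\omega)}]$. It does not change when data and weights exchange roles.

\begin{theorem}[\textbf{The Gaussian Rate}]\label{thm:rate}
Let Assumption~\ref{ass} hold, and let $\epsilon\in(0,1]$, $n\ge\max\{m,N,2\}$ and $u\ge1$. In each of the two cases below, with probability at least $1-C(e^{-u}+n^{-10})$,
\begin{equation}\label{eq:main}
\sup_{c\in T}\left|\frac1m\|\A c\|_2^2-c^*\K c\right|\le C\left(\sqrt{\frac{H+u}{m}}+\frac{H+u}{m}\right),
\end{equation}
where $C$ depends only on $\epsilon$ and $B$.
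\begin{itemize}
\item[(a)] \textbf{(Sparse Vectors)} $N\lambda\le n^{-\epsilon}$, $T=\Sigma_s$ for some $s\in[N]$, and $H=s\log(eN/s)$.
\item[(b)] \textbf{(Arbitrary Sets)} $\lambda\le n^{-1-\epsilon}$, $u\ge mn^{-\epsilon}$, the random functions $\phi(\cdot,\omega)$ and $-\phi(\cdot,\omega)$ have the same law, $T$ is a fixed subset of the unit ball, and $H=w(T)^2$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:rate}. When $\K$ is close to the identity, part (a) is the RIP at the rate \eqref{eq:gauss}. The symmetry in part (b) can be arranged without changing $\lambda$ by giving each feature a random sign. For finite $T$, part (b) then gives the Johnson--Lindenstrauss dimension $m\asymp\eta^{-2}\log|T|$ for all $\eta\gtrsim n^{-\epsilon/2}$.

The next result concerns a sequence of models in which every ingredient may vary.

\begin{theorem}[\textbf{The Exact Constant}]\label{thm:exact}
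Let Assumption~\ref{ass} hold with $|\phi|=1$, and put $\lambda_*=\max_{1\le a\le N}\lambda(\phi^a)$. Suppose that
\[
s\to\infty,\qquad \frac Ns\to\infty,\qquad \frac{\log(1/\lambda_*)}{\log N}\to\infty,\qquad \frac{s\log(N/s)}{m}\to\alpha\in(0,\infty).
\]
Then $\delta_s$ converges in probability to the positive solution $\eta$ of
\[
\eta-\log(1+\eta)=\alpha .
\]
\end{theorem}

The proof is in Section~\ref{sec:exact}. Thus the property $\delta_s\le\eta$ has a sharp threshold at
\begin{equation}\label{eq:threshold}
m=\frac{s\log(N/s)}{\eta-\log(1+\eta)} .
\end{equation}

\begin{remark}
A complex Gaussian matrix has the same limit. The upper bound follows from the Chernoff bounds for the Gamma distribution and a union bound over a net. For the lower bound, Step 3 in Section~\ref{sec:exact} applies without change.
\end{remark}

\subsection{Fourier Features}\label{sec:fourier}

The model of \cite{CS} is
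\begin{equation}\label{eq:model}
\phi(x,\omega)=e^{i\langle x,\omega\rangle},\qquad \mu=\mathcal N(0,\gamma^2I_d),\qquad \rho=\mathcal N(0,\sigma^2I_d).
\end{equation}
The spectrum of the Gaussian kernel under a Gaussian measure is known \cite[Section 4.3.1]{RW}, and it gives
\begin{equation}\label{eq:lambdaF}
\lambda=\left(\frac{2}{1+\sqrt{4\gamma^2\sigma^2+1}}\right)^{d}.
\end{equation}
Passing to $\phi^a$ replaces $\sigma$ by $a\sigma$, so $\lambda_*=\lambda$. For fixed $\gamma\sigma$, Theorem~\ref{thm:exact} therefore applies whenever $N=e^{o(d)}$. For example, the recovery condition $\delta_{2s}\le4/\sqrt{41}$ used in \cite{CS} begins to hold at $m\approx14.35\,s\log(N/s)$.

The rate \eqref{eq:gauss} holds under the same restriction on $N$ as in \cite{CS}.

\begin{corollary}[\textbf{RIP for Fourier Features}]\label{cor:fourier}
Consider \eqref{eq:model} with $\gamma\sigma\ge\gamma_0>0$ and $N\ge2$. Let $\eta,\delta\in(0,1)$ and suppose that
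\begin{gather*}
N\le\sqrt\delta\,\eta\,(4\gamma^2\sigma^2+1)^{d/4},\\
C\eta^{-2}\big(s\log(eN/s)+\log(1/\delta)\big)\le m\le(4\gamma^2\sigma^2+1)^{d}.
\end{gather*}
Then $\|\K-I\|_2\le\eta$ and $\delta_s\le2\eta$ with probability at least $1-C\delta$. The constant $C$ depends only on $\gamma_0$.
\end{corollary}

The upper limit on $m$ is at least $(N/\eta)^4$, far beyond the range of interest.

\subsection{Submatrices of Unitary Matrices}

\begin{corollary}[\textbf{Random Rows and Random Columns}]\label{cor:unitary}
Let $U$ be a $D\times D$ unitary matrix with entries bounded by $B/\sqrt D$. Let $m\le N$ and $D\ge N^{1+\epsilon}$, where $\epsilon\in(0,1]$. Form $\A$ from $m$ independent uniform rows and a uniformly random set of $N$ columns of $\sqrt D\,U$. If $\eta\in(0,1)$, $u\ge1$ and $m\ge C\eta^{-2}(s\log(eN/s)+u)$, then $\delta_s\le\eta$ with probability at least $1-C(e^{-u}+N^{-10})$. Here $C$ depends only on $\epsilon$ and $B$.
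\end{corollary}

\begin{proposition}[\textbf{The Polynomial Gap is Necessary}]\label{prop:walsh}
Fix a sufficiently small $\epsilon>0$. Let $s=2^a$, $N=4^a$ and $m\ge as$. Form $\A$ as above from the Walsh matrix of order $D$, where $N\le D\le N^{1+\epsilon}$. Then, with probability tending to one as $a\to\infty$,
\[
1+\delta_s\ge\frac{\log(1/\epsilon)}{4}\cdot\frac{as}{m}.
\]
\end{proposition}

In particular, if $D=N^{1+o(1)}$ and $as\le m=O(s\log N)$, then $\delta_s\to\infty$. The last three statements are proved in Section~\ref{sec:cors}.

\section{Generalization Error using the Restricted Isometry Constant}\label{sec:risk}

Given outputs $y\in\C^m$ and a tolerance $\xi\ge0$, let $c^\sharp$ minimize $\|c\|_1$ subject to $\|\A c-y\|_2\le\xi\sqrt m$. Denote by $\vartheta_{s,1}(c)$ the $\ell^1$ distance from $c$ to the $s$-sparse vectors.

\begin{corollary}[\textbf{Sparse Regression Risk Bound}]\label{cor:risk}
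Suppose that the hypotheses of Corollary~\ref{cor:fourier} hold with $\eta=1/4$ and with $2s\le N$ in place of $s$. With probability at least $1-C\delta$, the following holds for all $y$, all $f\in L^2(\mu)$ and all $c$ with $\|\A c-y\|_2\le\xi\sqrt m$:
\[
\|f-f_{c^\sharp}\|_{L^2(\mu)}^2\le2\|f-f_c\|_{L^2(\mu)}^2+C\left(\frac{\vartheta_{s,1}(c)^2}{s}+\xi^2\right).
\]
\end{corollary}

In comparison with \cite[Theorem 4.4]{CS}, the number of samples is \eqref{eq:gauss}, and no factor $Nm^{-1/2}$ multiplies the error.

\section{The Gaussian Rate}\label{sec:rate}

After rescaling we may assume $|\phi|\le1$, so that $|f_c|\le\|c\|_1$. Constants in this section depend only on $\epsilon$.

We apply Lemma~\ref{lem:sample} twice. With the weights as the sample, it shows that every $f_c$ is subgaussian apart from peaks of polynomially small energy. With the data as the sample, it shows that these peaks contribute only $O(s\log(eN/s))$ to $\|\A c\|_2^2$, up to a polynomially small multiple of $m$.

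\begin{proposition}\label{prop:peaks}
Let $\theta\ge\max\{N\lambda,n^{-3}\}$. There is a level $\tau=C\sqrt{\log n}$ for which the following holds.
\begin{itemize}
\item[(i)] With probability at least $1-Cn^{-10}$ over the weights, for all $\|c\|_2\le1$ and $t>0$,
\begin{equation}\label{eq:tail}
\mu(|f_c|\ge t)\le Ce^{-t^2/C}+Cn^{\epsilon/4}\theta\,t^{-2}.
\end{equation}
\item[(ii)] Fix weights satisfying \eqref{eq:tail}. With probability at least $1-n^{-10}$ over the data, for all $s\in[N]$ and $c\in\Sigma_s$,
\begin{equation}\label{eq:peaks}
\sum_{j=1}^m|f_c(x_j)|^2\,\one\{|f_c(x_j)|\ge\tau\}\le Cs\log(eN/s)+Cmn^{\epsilon/2}\theta .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(i) For $\nu\in(0,1]$, let
\[
\mathcal W_\nu=\{w:\|w\|_{L^1(\mu)}\le1,\ \|w\|_{L^\infty(\mu)}\le1/\nu\},\qquad q=1+\frac1{\log(e/\nu)} .
\]
Every $w\in\mathcal W_\nu$ has $\|w\|_{L^q}\le e$ and $\|w\|_{L^2}^2\le1/\nu$. By \eqref{eq:lambda} and Chebyshev's inequality, the functions $F_w(\omega)=\int\phi(x,\omega)w(x)\,d\mu(x)$ satisfy the hypothesis of Lemma~\ref{lem:sample} with level $0$ and $V=\lambda/\nu$. Hence, with probability at least $1-Cn^{-10}$,
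\begin{equation}\label{eq:chang}
\sup_{w\in\mathcal W_\nu}\sum_{k=1}^N|F_w(\omega_k)|^2\le C\log(e/\nu)+Cn^{\epsilon/4}\theta/\nu
\end{equation}
for all powers of two $\nu\in[n^{-4}/2,1]$.

Let $\|c\|_2\le1$, $E=\{|f_c|\ge t\}$ and $p=\mu(E)>0$. Then $t^2\le N\le n$, so \eqref{eq:tail} holds if $p<n^{-4}$. Otherwise choose a power of two $\nu\in(p/2,p]$ and take $w=p^{-1}\one_E\,\overline{f_c}/|f_c|\in\mathcal W_\nu$. By the Cauchy--Schwarz inequality and \eqref{eq:chang},
\[
t^2\le\left|\int wf_c\,d\mu\right|^2=\Big|\sum_kc_kF_w(\omega_k)\Big|^2\le C\log(2e/p)+2Cn^{\epsilon/4}\theta/p .
\]
One of the last two terms is at least $t^2/2$, which gives \eqref{eq:tail}.

(ii) Give $[N]$ the uniform probability measure and identify $c$ with the function $w=Nc$, so that $F_w=f_c$. Take $q=1+1/\log(eN/s)$. For $c\in\Sigma_s$, H\"older's inequality gives
\[
\|w\|_{L^q}=N^{1-1/q}\|c\|_q\le\sqrt s\,(N/s)^{1-1/q}\le e\sqrt s .
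\]
Thus $\Sigma_s$ lies in the closed convex set $\mathcal W=\{\|c\|_2\le1,\ \|w\|_{L^q}\le e\sqrt s\}$. If the constant in $\tau$ is large enough, \eqref{eq:tail} yields $\mu(|f_c|\ge t)\le Cn^{\epsilon/4}\theta t^{-2}$ on all of $\mathcal W$ for $t\ge\tau/8$. Apply Lemma~\ref{lem:sample} with $R=e\sqrt s$, and take a union bound over $s$.
\end{proof}

Suppose that $\theta\le n^{-\epsilon}$. Since $|f_c|\le\sqrt n$, the bound \eqref{eq:tail} has two consequences for $\|c\|_2\le1$:
\begin{gather}
\mu(|f_c|\ge t)\le C_\Lambda e^{-t^2/C_\Lambda}\quad\text{for }t^2\le\Lambda\log n\text{ and each fixed }\Lambda,\label{eq:subg}\\
\int|f_c|^2\,\one\{|f_c|\ge\tau\}\,d\mu\le Cn^{-\epsilon/2}.\label{eq:energy}
\end{gather}
In particular $\|\K\|_2\le C$. Write $Q(c)=\|\A c\|_2^2-m\,c^*\K c$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
Take $\theta=n^{-\epsilon}$ and fix weights satisfying \eqref{eq:tail}. It suffices to bound $|Q|$ on a $\frac14$-net of $\Sigma_s$, which has at most $e^{6H}$ points. Decompose
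\[
|f_c|^2=p_c+q_c^2,\qquad q_c=\min\{|f_c|,\ 2(|f_c|-\tau)_+\}.
\]
Then $0\le p_c\le|f_c|^2\one\{|f_c|\le2\tau\}$, so $p_c$ has bounded subexponential norm by \eqref{eq:subg}. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-u}$,
\[
\Big|\sum_jp_c(x_j)-m\int p_c\,d\mu\Big|\le C\big(\sqrt{m(H+u)}+H+u\big)
\]
for every $c$ in the net.

It remains to bound the maximum $\Delta$ of $|\sum_jq_c(x_j)^2-m\int q_c^2\,d\mu|$ over the net. By \eqref{eq:peaks} and \eqref{eq:energy}, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:Z}
Z^2:=\sup_{c\in\Sigma_s}\sum_jq_c(x_j)^2\le C(H+mn^{-\epsilon/2}),\qquad m\int q_c^2\,d\mu\le Cmn^{-\epsilon/2}.
\end{equation}
If $mn^{-\epsilon/2}\le H$, this gives $\Delta\le CH$.

Suppose instead that $H<mn^{-\epsilon/2}$. Since $q_c^2\le s$, the variance of $q_c^2$ is at most $Cs$. By Lemma~\ref{lem:tools}(b), for a large constant $C'$,
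\[
\PP(\Delta>4C'\sqrt{ms})\le4\,\PP\Big(\sup_{c\in\Sigma_s}\Big|\sum_j\varepsilon_jq_c(x_j)^2\Big|>C'\sqrt{ms}\Big),
\]
where the $\varepsilon_j$ are independent signs. For $c,c'\in\Sigma_s\cup\{0\}$ we have
\[
\Big(\sum_j\big(q_c(x_j)^2-q_{c'}(x_j)^2\big)^2\Big)^{1/2}\le4Z\,\|\A(c-c')\|_\infty .
\]
By Lemma~\ref{lem:tools}(c) and \eqref{eq:Z}, outside an event of probability $Cn^{-10}$ the supremum is at most
\[
CZ\sqrt s\,\log^2n\le C\sqrt{ms}\;n^{-\epsilon/4}\log^2n\le C'\sqrt{ms}.
\]
Hence $\Delta\le C\sqrt{mH}$ with probability at least $1-Cn^{-10}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Exchange data and weights in Proposition~\ref{prop:peaks} and take $\theta=mn^{-1-\epsilon}$. Part (i) then concerns only the data, and gives \eqref{eq:subg} for the functions $g_v$. Part (ii) says that, for all $r$ and all $r$-sparse unit vectors $v\in\C^m$,
\begin{equation}\label{eq:peaksT}
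\sum_{k=1}^N|g_v(\omega_k)|^2\,\one\{|g_v(\omega_k)|\ge\tau\}\le C(r\log n+mn^{-\epsilon/2}).
\end{equation}
This does not use the sign symmetry. Let $\mathcal G$ be the event that these two statements hold and that \eqref{eq:tail} holds with $\theta=n^{-\epsilon}$. Its probability is at least $1-Cn^{-10}$.

\emph{Step 1: one vector.} We claim that, for every fixed $c$ and every $t\ge u$,
\begin{equation}\label{eq:one}
\PP\Big(\mathcal G\cap\big\{|Q(c)|>C(\sqrt{mt}+t)\|c\|_2^2\big\}\Big)\le3e^{-t}.
\end{equation}
Assume $\|c\|_2=1$. Put $t'=\max\{t,mn^{-\epsilon/2},\log n\}$ and $r=\min\{m,\lceil t'/\log n\rceil\}$. The Euclidean norm of the $r$ largest entries of $\A c$ is at most
\[
2\max_v\Big|\sum_kc_k\,g_v(\omega_k)\Big|,
\]
where $v$ runs over a $\frac12$-net of the $r$-sparse unit vectors. This net has at most $e^{Ct'}$ points.

On $\mathcal G$, the terms with $|g_v(\omega_k)|\ge\tau$ contribute at most $C\sqrt{t'}$, by \eqref{eq:peaksT} and the Cauchy--Schwarz inequality. Given data for which the $g_v$ satisfy \eqref{eq:subg}, the variables $g_v(\omega_k)\one\{|g_v(\omega_k)|<\tau\}$ are independent, symmetric and uniformly subgaussian. So they contribute at most $C\sqrt{t'}$ for all $v$ in the net, except with probability $e^{-t'}$.

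Thus the $r$ largest entries of $\A c$ have squared norm at most $C_1t'$. Let $\tau_1=\max\{\tau,\sqrt{2C_1\log n}\}$. Every entry of modulus above $\tau_1$ is among the $r$ largest, and there is no such entry if $t'=\log n$. These entries therefore contribute at most $C_1(t+mn^{-\epsilon/2})$ to $\|\A c\|_2^2$. Their population counterpart is bounded by \eqref{eq:energy}. Bernstein's inequality and \eqref{eq:subg} bound the deviation of the remaining part by $C(\sqrt{mt}+t)$, except with probability $2e^{-t}$. Since $t\ge mn^{-\epsilon}$ implies $mn^{-\epsilon/2}\le\sqrt{mt}$, we obtain \eqref{eq:one}.

\emph{Step 2: chaining.} We follow the usual argument for quadratic processes \cite{Dirksen}. We may assume that $T$ is finite. Let $\pi_j$ be as in Lemma~\ref{lem:tools}(d), and write $w=w(T)$ and $d_j=\pi_jc-\pi_{j-1}c$. Let $j_0$ be least with $2^{j_0}\ge u$, and let $j_1\ge j_0$ be least with $2^{j_1}\ge m$.

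Apply \eqref{eq:one} with $t=2^{j_0+2}$ to the vectors $\pi_{j_0}c$. For $j>j_0$ and $d_j\neq0$, apply it with $t=2^{j+2}$ to $d_j$ and to $d_j/\|d_j\|_2\pm(\pi_jc+\pi_{j-1}c)$. There are at most $3\cdot2^{2^{j+1}}$ vectors at level $j$. Hence all these bounds hold on $\mathcal G$, except with probability $Ce^{-u}$.

For $j_0<j\le j_1$, polarization gives $|Q(\pi_jc)-Q(\pi_{j-1}c)|\le C\sqrt{m2^j}\,\|d_j\|_2$. Therefore $a=\pi_{j_1}c$ satisfies
\[
|Q(a)|\le C(\sqrt{mu}+u+\sqrt m\,w).
\]
Define the seminorm $\|b\|_*^2=\|\A b\|_2^2+m\,b^*\K b$. Then $\|a\|_*^2\le C(m+u+w^2)$. For $j>j_1$ we have $\|d_j\|_*\le C2^{j/2}\|d_j\|_2$, so $\|c-a\|_*\le Cw$. The inequality $|Q(c)-Q(a)|\le\|c-a\|_*^2+2\|c-a\|_*\|a\|_*$ now gives \eqref{eq:main}.
\end{proof}

\section{The Exact Constant}\label{sec:exact}

At the scale $m\asymp s\log(N/s)$, a few rows can carry a fixed fraction of $\|\A c\|_2^2$, so the peaks cannot be discarded. We estimate those rows using the randomness of the weights, and all other rows using the randomness of the data.

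\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $J(t)=t-\log(1+t)$. The hypotheses imply
\[
s=o(m),\qquad\log N=o(m),\qquad m=o(N),\qquad\log\tbinom Ns=(\alpha+o(1))m .
\]
We use Section~\ref{sec:rate} with $n=N$ and $\epsilon=1$. Fix $\eta'>\eta$ and $\kappa\in(0,\frac14)$. Let $\mathcal N$ be a $\kappa$-net of $\Sigma_s$, so that $|\mathcal N|\le e^{(\alpha+o(1))m}$.

\emph{Step 1: upward deviations.} With probability tending to one, \eqref{eq:peaksT} holds and $\|\A c\|_2^2\le C_1m$ on $\Sigma_s$, where $C_1$ depends only on $\alpha$. Fix a large constant $\Lambda$ with $\Lambda\log N\ge\tau^2$ and $C_1/\Lambda<J(\eta')-\alpha$. Set
\[
\Psi(z)=\min\{|z|^2,\Lambda\log N\},\qquad r=\left\lceil\frac{C_1m}{\Lambda\log N}\right\rceil,\qquad\beta=\frac{\eta'}{1+\eta'} .
\]
Consider the pairs $(R,v)$ in which $R\subset[m]$ has $r$ elements and $v$ lies in a fixed $\kappa$-net of the unit sphere of $\C^R$. There are at most $e^{(C_1/\Lambda+o(1))m}$ such pairs. For $c\in\mathcal N$ with support $S$, define
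\[
W(c,R,v)=\sum_{k\in S}\Psi(g_v(\omega_k))+\sum_{j\notin R}\Psi(f_c(x_j)).
\]

Given $c$, we can choose $R$ to contain every row with $|f_c(x_j)|^2>\Lambda\log N$. We can then choose $v$ such that
\[
(1-\kappa)^2\sum_{j\in R}|f_c(x_j)|^2\le\Big|\sum_{k\in S}c_kg_v(\omega_k)\Big|^2\le\sum_{k\in S}|g_v(\omega_k)|^2 .
\]
By \eqref{eq:peaksT}, this pair satisfies
\begin{equation}\label{eq:W}
(1-\kappa)^2\|\A c\|_2^2\le W(c,R,v)+(CC_1/\Lambda+o(1))m .
\end{equation}

Now fix a triple $(c,R,v)$. Let $\mathcal E_c$ and $\mathcal E_v$ be the events that $\int e^{\beta\Psi(f_c)}d\mu$ and $\int e^{\beta\Psi(g_v)}d\rho$, respectively, are at most $(1-\beta)^{-1}+o(1)$. Here $o(1)$ is the deterministic error from Lemma~\ref{lem:sharp}(ii). By that lemma, all these events hold simultaneously with probability tending to one.

The event $\mathcal E_c$ depends only on the weights, and $\mathcal E_v$ depends only on $(x_j)_{j\in R}$. Integrating first over $(x_j)_{j\notin R}$ and then over the weights gives
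\[
\E\big[e^{\beta W(c,R,v)}\one_{\mathcal E_c}\one_{\mathcal E_v}\big]\le\big((1-\beta)^{-1}+o(1)\big)^{m+s}.
\]
Since $\beta(1+\eta')+\log(1-\beta)=J(\eta')$, Markov's inequality yields
\[
\PP\big(W(c,R,v)\ge(1+\eta')m,\ \mathcal E_c,\ \mathcal E_v\big)\le e^{-(J(\eta')+o(1))m}.
\]
The choice of $\Lambda$ permits a union bound over all triples. Together with \eqref{eq:W}, it shows that with probability tending to one,
\[
\max_{c\in\mathcal N}\frac1m\|\A c\|_2^2\le\frac{1+\eta'+CC_1/\Lambda+o(1)}{(1-\kappa)^2}.
\]

\emph{Step 2: downward deviations.} Fix weights as in Lemma~\ref{lem:sharp}. For $c\in\mathcal N$, the variable $X=1-|f_c(x)|^2$ satisfies $X\le1$, $\E X=o(1)$ and $\E X^2\le1+o(1)$.

For $t>0$, consider the quadratic polynomial that is tangent to $y\mapsto e^{ty}$ at $-1$ and meets it at $1$. It has a positive leading coefficient and dominates $e^{ty}$ on $(-\infty,1]$. Hence
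\[
\E e^{tX}\le\cosh t+o(1)\le e^{t^2/2}+o(1).
\]
Taking $t=\eta'$ gives $\PP_x(\|\A c\|_2^2\le(1-\eta')m)\le e^{-(\eta'^2/2+o(1))m}$. Because $\eta'^2/2\ge J(\eta')>\alpha$, a union bound over $\mathcal N$ applies.

We pass from the net to $\Sigma_s$, and then let $\Lambda\to\infty$, $\kappa\to0$ and $\eta'\downarrow\eta$. Steps 1 and 2 give $\delta_s\le\eta+o(1)$ in probability.

\emph{Step 3: the lower bound.} Fix $0<\eta''<\eta_1<\eta$, and let $G$ be a standard complex Gaussian variable. The density of $\sqrt{1+\eta_1}\,G$ relative to $G$ is bounded below and has relative entropy $J(\eta_1)<\alpha$. Truncate it at a high level and renormalize. This gives a Lipschitz function $h$, bounded above and below by positive constants, such that
\[
\E h(G)=1,\qquad H_0:=\E[h(G)\log h(G)]<\alpha,\qquad \E[h(G)\psi(G)]>1+\eta'',
\]
where $\psi(z)=\min\{|z|^2,R_0\}$ and $R_0$ is a large constant.

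For $I\subset[N]$ with $|I|=qs$ and $0\le q\le1$, define
\[
F_I=s^{-1/2}\sum_{k\in I}\phi_k,\qquad h_q(z)=\E h(z+\sqrt{1-q}\,G),\qquad L_I=\prod_{j=1}^mh_q(F_I(x_j)).
\]
Fix weights as in Lemma~\ref{lem:sharp}. Since $s\to\infty$, part (i) of that lemma shows that the joint moments of $F_{I_1},F_{I_2},F_{I_3}$, for disjoint sets, are within $o(1)$ of those of independent complex Gaussians with variances $|I_1|/s,|I_2|/s,|I_3|/s$. By the method of moments, the same holds for bounded Lipschitz test functions. A subsequence argument makes this uniform over the sets. Therefore, uniformly over $|S|=|S'|=s$,
\begin{gather}
\int h(F_S)\,d\mu=1+o(1),\qquad\int h(F_S)\psi(F_S)\,d\mu=\E[h(G)\psi(G)]+o(1),\label{eq:c1}\\
\int h(F_S)\log h_q(F_I)\,d\mu\le qH_0+o(1)\qquad\text{for }I\subset S,\label{eq:c2}\\
\int\frac{h(F_S)\,h(F_{S'})}{h_q(F_I)}\,d\mu=1+o(1)\qquad\text{for }I=S\cap S'.\label{eq:c3}
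\end{gather}
The last two Gaussian integrals are evaluated by conditioning on the variable that corresponds to $F_I$. In \eqref{eq:c2} we also used Lemma~\ref{lem:tools}(e).

Fix $\kappa>0$. Call $S$ good if $\sum_j\psi(F_S(x_j))\ge(1+\eta'')m$ and $L_I\le e^{(qH_0+\kappa)m}$ for every $I\subset S$. Under the law with density proportional to $L_S$, the data remain independent. By \eqref{eq:c1}, \eqref{eq:c2}, Hoeffding's inequality and a union bound over $2^s=e^{o(m)}$ subsets, $S$ is good under this law with probability tending to one. Let $Y$ be the average of $L_S\one\{S\text{ good}\}$ over all $S$. Then $\E_xY=e^{o(m)}$.

For $I=S\cap S'$, goodness and \eqref{eq:c3} give
\[
\E_x\big[L_SL_{S'}\one\{S\text{ good}\}\big]\le e^{(qH_0+\kappa)m}\,\E_x\frac{L_SL_{S'}}{L_I}=e^{(qH_0+\kappa+o(1))m}.
\]
The fraction of pairs with $|S\cap S'|=qs$ is at most $2^s(s/N)^{qs}=e^{-(q\alpha+o(1))m}$. Since $H_0<\alpha$, we get $\E_xY^2\le e^{(\kappa+o(1))m}$. Hence $\PP_x(Y>0)\ge e^{-(\kappa+o(1))m}$.

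On $\{Y>0\}$, the variable $U=\max_S\frac1m\sum_j\psi(F_S(x_j))$ is at least $1+\eta''$. McDiarmid's inequality gives
\[
\PP_x(|U-\E_xU|\ge t)\le2e^{-2mt^2/R_0^2}.
\]
It follows that $\E_xU\ge1+\eta''-R_0\sqrt\kappa$ eventually, and that $U-\E_xU\to0$ in probability. Finally, $U\le1+\delta_s$. Letting $\kappa\to0$ and then $\eta''\uparrow\eta$ completes the proof.
\end{proof}

\section{Proofs of the Remaining Results from Sections~\ref{sec:main} and \ref{sec:risk}}\label{sec:cors}

\begin{proof}[Proof of Corollaries~\ref{cor:fourier} and \ref{cor:risk}]
Write $4\gamma^2\sigma^2+1=e^{4b}$ and $n=e^{4bd}$. Then $N\le e^{bd}$, and \eqref{eq:lambdaF} gives $N\lambda\le(\cosh b)^{-d}$. The function $b^{-1}\log\cosh b$ is positive and increasing. Hence $N\lambda\le n^{-\epsilon}$ for some $\epsilon>0$ depending only on $\gamma_0$.

Apply Theorem~\ref{thm:rate}(a) with $u=1+\log(1/\delta)$, noting that $n^{-10}\le\delta$. As computed in \cite{CS}, $\K$ has unit diagonal, and each off-diagonal entry has second moment $(4\gamma^2\sigma^2+1)^{-d/2}$. Thus $\E\|\K-I\|_F^2\le\delta\eta^2$, and Markov's inequality proves Corollary~\ref{cor:fourier}.

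For Corollary~\ref{cor:risk} we have $\delta_{2s}\le\frac12<4/\sqrt{41}$. Under this condition, \cite[Theorem 6.12]{FR} states that $\|c^\sharp-c\|_2\le C(\vartheta_{s,1}(c)/\sqrt s+\xi)$ for every feasible $c$. It remains to use $\|\K\|_2\le5/4$ and the triangle inequality.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unitary}]
We may assume that $N$ is large. With uniform measures on $[D]$, the feature map $\sqrt D\,U$ has $\lambda=1/D$. Apply Theorem~\ref{thm:rate}(a) to $2N$ independent columns, with $n=2N$ and exponent $\epsilon/2$. Fewer than $N$ of them are distinct with probability at most $4^N(2N/D)^N\le e^{-N}$. Otherwise the first $N$ distinct columns form a uniformly random set, and on this set $\K$ is the identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walsh}]
Index rows and columns by a vector space over $\mathbb F_2$, so that $\phi(x,\omega)=(-1)^{x\cdot\omega}$. As in \cite{BLLMR}, the obstruction is a subspace. We construct $V_0=\{0\}\subset\dots\subset V_{a-1}$ with $\dim V_j=j$, using $s$ fresh rows at each step.

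The number $M$ of cosets of $V_j$ satisfies $s<M\le s\,2^{2a\epsilon+a-j}$. Let
\[
\ell_j=\left\lfloor\frac{a}{2(2a\epsilon+a-j)}\right\rfloor\le\frac1{4\epsilon}.
\]
A given coset receives at least $\ell_j$ fresh rows with probability at least $c_\epsilon(s/M)^{\ell_j}\ge c_\epsilon s^{-1/2}$, where $c_\epsilon>0$. Occupancy numbers are negatively associated. Hence some coset receives that many rows, except with probability $e^{-c_\epsilon\sqrt s}$. Choose $V_{j+1}$ to contain $V_j$ and this coset.

For small $\epsilon$ and large $a$, the number of rows in $V_{a-1}$ is then at least
\[
r=\sum_{j=0}^{a-2}\ell_j\ge\frac a2\Big(\log\frac1{2\epsilon}-2-o(1)\Big)\ge\frac a4\log\frac1\epsilon .
\]
The number of selected columns in $V_{a-1}^\perp$ is hypergeometric with mean $2s$. It is therefore at least $s$ with probability tending to one. The normalized indicator $c$ of $s$ such columns satisfies $\|\A c\|_2^2\ge rs$.
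\end{proof}

\section{Discussion}

The extra logarithms in \eqref{eq:old} are the price of controlling functions that concentrate their energy on small sets. Random weights leave only a polynomially small amount of energy there. The number of data points in such a set then has a Poisson tail strong enough to pay for describing the set. What remains has the complexity of a Gaussian matrix.

Some questions are left open. Theorem~\ref{thm:exact} needs $\lambda_*$ to be smaller than every power of $1/N$, and it does not cover $s\asymp N$. We do not know the best dependence on $\epsilon$ in Theorem~\ref{thm:rate}. The argument does not address the discrete Fourier matrix with all of its columns. Finally, as in \cite{CS}, the features are incoherent. Corollary~\ref{cor:risk} is thus informative for targets that are compressible in the sampled dictionary, and it says nothing about the range $N\lambda\gg1$.

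\appendix

\section{Key Lemmata}

The first two lemmas are proved in Appendices~\ref{app:sample} and \ref{app:sharp}. The third collects known results.

\begin{lemma}[\textbf{Sampling a Convex Class}]\label{lem:sample}
Let $(\mathcal Z,P)$ and $(\mathcal Y,\pi)$ be standard Borel probability spaces. For a measurable $\psi$ with $|\psi|\le1$, set
\[
F_w(z)=\int\psi(z,y)w(y)\,d\pi(y).
\]
Let $q\in(1,2]$, and let $\mathcal W$ be a closed convex subset of $\{w\in L^q(\pi):\|w\|_{L^q}\le R\}$. Let $\tau\ge0$, and suppose that
\[
P(|F_w|\ge t)\le Vt^{-2}\qquad\text{for all }w\in\mathcal W\text{ and all positive }t\ge\tau/8 .
\]
Let $z_1,\dots,z_M$ be independent with law $P$, and let $n\ge\max\{M,2\}$ and $\epsilon\in(0,1]$. Then, with probability at least $1-n^{-11}$,
\[
\sup_{w\in\mathcal W}\sum_{j=1}^M|F_w(z_j)|^2\,\one\{|F_w(z_j)|\ge\tau\}\le C_\epsilon\left(\frac{R^2}{q-1}+n^{\epsilon/4}MV\right).
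\]
\end{lemma}

\begin{lemma}[\textbf{Sharp Moments}]\label{lem:sharp}
Suppose that $|\phi|=1$, $N\to\infty$ and $\log(1/\lambda_*)/\log N\to\infty$. Fix $\beta\in(0,1)$ and $\Lambda\ge1$. With probability tending to one over the weights, the following statements hold uniformly over coefficient vectors in the unit ball, with deterministic error terms.
\begin{itemize}
\item[(i)] Every joint moment of fixed order of the functions $f_c$ and $\overline{f_c}$ changes by $o(1)$ if the $\phi_k$ are replaced by independent uniform points on the unit circle. In particular, $\int|f_c|^2d\mu=\|c\|_2^2+o(1)$, and $\int|f_c|^{2p}d\mu\le p!+o(1)$ for each fixed integer $p\ge1$.
\item[(ii)] $\displaystyle\int\exp\big(\beta\min\{|f_c|^2,\Lambda\log N\}\big)\,d\mu\le\frac1{1-\beta}+o(1)$.
\end{itemize}
If $m\le N$, the same statements hold for the functions $g_v$, with probability tending to one over the data.
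\end{lemma}

\begin{lemma}[\textbf{Known Results}]\label{lem:tools}\hfill
\begin{itemize}
\item[(a)] \cite{BCL} For $1<q\le2$ and complex-valued $v,v'\in L^q$,
\[
\Big\|\frac{v+v'}2\Big\|_q^2+(q-1)\Big\|\frac{v-v'}2\Big\|_q^2\le\frac{\|v\|_q^2+\|v'\|_q^2}2 .
\]
\item[(b)] \cite[Lemma 2.3.7]{VW} Let $\mathcal F$ be a finite class of real functions, let $x_1,\dots,x_m$ be i.i.d., and let the $\varepsilon_j$ be independent signs. If $t^2\ge8m\max_{\mathcal F}\operatorname{Var}f$, then
\[
\PP\Big(\max_{\mathcal F}\Big|\sum_j(f(x_j)-\E f)\Big|>t\Big)\le4\,\PP\Big(\max_{\mathcal F}\Big|\sum_j\varepsilon_jf(x_j)\Big|>t/4\Big).
\]
\item[(c)] Let $\A$ be a fixed $m\times N$ matrix with entries bounded by $1$, and let $n\ge\max\{m,N,2\}$. The entropy integral of $\Sigma_s\cup\{0\}$ for the seminorm $\|\A c\|_\infty$ is at most $C\sqrt s\log^2n$ (\cite{RV}, \cite[proof of Lemma 12.36]{FR}). Consequently, by Dudley's tail bound \cite{Dirksen}, a process with $X_0=0$ whose increments have subgaussian norm at most $Z\|\A(c-c')\|_\infty$ satisfies $\sup_{\Sigma_s}|X_c|\le CZ\sqrt s\log^2n$ with probability at least $1-n^{-10}$.
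\item[(d)] (Majorizing measure theorem \cite{TalBook}) For finite $T\subset\C^N$ there are maps $\pi_j:T\to T$, $j\ge0$, equal to the identity for large $j$, such that $|\pi_j(T)|\le2^{2^j}$ and $\sum_{j\ge1}2^{j/2}\|\pi_jc-\pi_{j-1}c\|_2\le Cw(T)$ for all $c\in T$.
\item[(e)] (Entropy decay for the Ornstein--Uhlenbeck semigroup \cite{BGL}) Let $G$ be standard Gaussian, let $h>0$ satisfy $\E h(G)=1$, and put $h_q(z)=\E h(z+\sqrt{1-q}\,G)$. Then $\E[(h_q\log h_q)(\sqrt q\,G)]\le q\,\E[(h\log h)(G)]$ for $0\le q\le1$.
\end{itemize}
\end{lemma}

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

By homogeneity take $R=1$, so that $|F_w|\le1$. Let $L=\lceil\log_2n\rceil$. A \emph{constraint} is a triple $(j,\zeta,\ell)\in[M]\times\{\pm1,\pm i\}\times[L]$. We say that $v\in\mathcal W$ satisfies it if
\[
\re\big(\zeta F_v(z_j)\big)\ge2^{-\ell-1}.
\]
There are at most $n^4$ constraints. For a list $\sigma$ of constraints, let $v(\sigma)$ be the element of least $L^q$ norm among those in $\mathcal W$ that satisfy the whole list. It exists and is unique whenever the list can be satisfied, because $L^q$ is uniformly convex. It is a measurable function of the sample points named in $\sigma$.

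\emph{Step 1: a union bound over lists.} Call a level $\ell\in[L]$ admissible if $2^{-\ell-2}\ge\tau/8$. Fix an admissible $\ell$ and a list $\sigma$ of length $k\ge0$, and condition on the points named in $\sigma$. If $v(\sigma)$ exists, it belongs to $\mathcal W$. The set $\{|F_{v(\sigma)}|\ge2^{-\ell-2}\}$ then has probability $p\le16\cdot4^\ell V$. Put
\[
t_{k,\ell}=16e\,n^{\epsilon/8}\,4^\ell MV+\frac{8(5k+13)}{\epsilon}.
\]
By the binomial tail bound, the probability that this set contains at least $t=t_{k,\ell}$ of the other sample points is at most
\[
(eMp/t)^t\le n^{-\epsilon t/8}\le n^{-5k-13}.
\]
Summing over lists and levels gives a total of at most $L\sum_{k\ge0}n^{-k-13}\le n^{-11}$. Outside this event, for every satisfiable list $\sigma$ of length $k$ and every admissible $\ell$,
\begin{equation}\label{eq:count}
\#\{j:|F_{v(\sigma)}(z_j)|\ge2^{-\ell-2}\}\le k+t_{k,\ell}.
\end{equation}

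\emph{Step 2: one budget for all levels.} Fix $w\in\mathcal W$. Start with the empty list and process the levels $\ell=1,\dots,L$ in order. At level $\ell$, as long as some $j$ has
\[
|F_w(z_j)|>2^{-\ell}\qquad\text{and}\qquad|F_{v(\sigma)}(z_j)|<2^{-\ell-2},
\]
append a constraint $(j,\zeta,\ell)$ that $w$ satisfies. One of the four choices of $\zeta$ works. The list always remains satisfiable, since $w$ satisfies it.

Let $v$ and $v'$ be the minimizers before and after such a step. Then
\[
\|v-v'\|_q\ge\|v-v'\|_1\ge|F_v(z_j)-F_{v'}(z_j)|\ge2^{-\ell-2}.
\]
The midpoint of $v$ and $v'$ lies in $\mathcal W$ and satisfies the old list, so its norm is at least $\|v\|_q$. Lemma~\ref{lem:tools}(a) therefore gives
\[
\|v'\|_q^2\ge\|v\|_q^2+\frac{q-1}2\|v-v'\|_q^2\ge\|v\|_q^2+\frac{q-1}{32}\,4^{-\ell}.
\]
All norms are at most $1$, so the procedure terminates. Moreover, the numbers $b_\ell$ of constraints added at each level satisfy $\sum_\ell b_\ell4^{-\ell}\le32/(q-1)$. The lengths $k_\ell=b_1+\dots+b_\ell$ thus obey
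\begin{equation}\label{eq:budget}
\sum_{\ell=1}^Lk_\ell\,4^{-\ell}\le\frac43\cdot\frac{32}{q-1}.
\end{equation}

\emph{Step 3: summation.} Let $\ell$ be admissible. The stopping rule at level $\ell$ and \eqref{eq:count} show that at most $k_\ell+t_{k_\ell,\ell}$ indices have $|F_w(z_j)|>2^{-\ell}$. If a value in $(2^{-\ell},2^{1-\ell}]$ is at least $\tau$, then $\ell$ is admissible. The values that are at most $2^{-L}$ contribute at most $1$ in total. By \eqref{eq:budget}, the sum in the lemma is at most
\[
1+\sum_{\ell=1}^L4^{1-\ell}\,(k_\ell+t_{k_\ell,\ell})\le\frac{C}{\epsilon(q-1)}+CL\,n^{\epsilon/8}MV .
\]
Since $L\le C_\epsilon n^{\epsilon/8}$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

The last assertion follows by exchanging data and weights and adding $N-m$ unused data points. So we treat only the functions $f_c$.

\emph{Part (i).} Consider a monomial $\prod_k\phi_k^{a_k}$ with integer exponents and $0<\sum_k|a_k|\le p\le N$. Condition on all weights except one with $a_k\ne0$. By \eqref{eq:lambda}, the integral of the monomial has second moment at most $\lambda_*$.

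Let $p=p_N\to\infty$ so slowly that $(2N+1)^pN^{2p}\lambda_*\to0$. With probability tending to one, all these integrals have modulus at most $N^{-p}$. For independent uniform points on the circle they vanish. Expanding the moments and using $\|c\|_1\le\sqrt N$ proves the comparison. In the independent model, the multinomial formula bounds the moment of order $2p$ by $p!\,\|c\|_2^{2p}$.

\emph{Part (ii), Step 1: few indices are bad.} Fix $\kappa\in(0,\frac14]$ and set
\[
\kappa_1=\kappa^2/4,\qquad t_0^2=2\Lambda\log N,\qquad\Gamma=e^{2t_0^2}=N^{4\Lambda}.
\]
Let $\mathcal D$ be the set of points of $N^{-1}(\mathbb Z+i\mathbb Z)$ with modulus at most $t_0$. For large $N$ it has at most $N^3$ elements. For $b\in\mathcal D^N$, define
\[
M_b=e^{2\re f_b},\qquad h_b=M_b\one\{M_b\le\Gamma\},\qquad\Phi(b)=\int\min\{M_b,\Gamma\}\,d\mu .
\]
Call an index $k$ outside the support of $b$ \emph{bad for $b$} if $|\int h_b\,\phi_k^a\,d\mu|>N^{-3}$ for some $1\le a\le N$.

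Given the weights in the support of $b$, these events are independent over $k$. Each has probability at most $N^7\Gamma^2\lambda_*$. At most $N^{4r}$ vectors $b$ have support of size $r$. Hence the probability that some $b$ has more than $\kappa_1\|b\|_0$ bad indices is at most
\[
\sum_{r\ge0}N^{4r}\,(N^8\Gamma^2\lambda_*)^{\lfloor\kappa_1r\rfloor+1}\longrightarrow0 .
\]
We work outside this event.

\emph{Step 2: adding one index.} Suppose that $k$ is outside the support of $b$ and is not bad for $b$. Let $b'=b+ze_k$ with $z\in\mathcal D$. Pointwise,
\[
\min\{M_{b'},\Gamma\}\le\min\{M_b,\Gamma\}+h_b\,(e^{2\re(z\phi_k)}-1).
\]
On the unit circle, expand $e^{2\re(z\zeta)}=\sum_{a\in\mathbb Z}J_a\zeta^a$. For large $N$,
\[
J_0=\sum_{j\ge0}\frac{|z|^{2j}}{(j!)^2}\le e^{|z|^2},\qquad\sum_a|J_a|\le e^{2t_0},\qquad\sum_{|a|>N}|J_a|\le2^{-N}.
\]
The function $h_b$ is real, so negative powers of $\phi_k$ obey the same bound as positive ones. Also $\int h_b\,d\mu\le\Phi(b)$. Therefore
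\begin{equation}\label{eq:step}
\Phi(b')\le e^{|z|^2}\Phi(b)+e^{2t_0}N^{-3}+\Gamma2^{-N}\le e^{|z|^2}\Phi(b)+N^{-2}.
\end{equation}

\emph{Step 3: greedy selection.} We claim that for $\|c\|_2\le1$ and $1\le t\le t_0$ there is a vector $b$ with
\begin{equation}\label{eq:greedy}
\|b-tc\|_2\le\kappa t\qquad\text{and}\qquad\mu(\re f_b\ge t^2)\le2e^{-t^2}.
\end{equation}
Round the real and imaginary parts of $tc$ toward zero to get $\hat b\in\mathcal D^N$. Then $\|\hat b\|_2\le t$ and $\|\hat b-tc\|_2\le\sqrt{2/N}$. Start with $b=0$. Repeatedly copy into $b$ the largest remaining nonzero entry of $\hat b$ whose index is not bad for the current $b$. Stop when there is none.

Let $y_0\ge y_1\ge\cdots$ be the squared moduli of the entries of $\hat b$, followed by zeros. After $r$ steps, at most $\lfloor(1+\kappa_1)r\rfloor$ indices are used or bad. So the next entry copied has squared modulus at least $y_{\lfloor(1+\kappa_1)r\rfloor}$, and this number is zero if the procedure stops. Consequently
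\[
\|b\|_2^2\ge\sum_{r\ge0}y_{\lfloor(1+\kappa_1)r\rfloor}\ge\int_0^\infty y_{\lfloor(1+\kappa_1)r\rfloor}\,dr=\frac{\|\hat b\|_2^2}{1+\kappa_1}.
\]
Thus $\|b-\hat b\|_2^2\le\kappa_1t^2$, which gives the first bound in \eqref{eq:greedy} for large $N$. Iterating \eqref{eq:step} from $\Phi(0)=1$ gives $\Phi(b)\le2e^{t^2}$. Since $e^{2t^2}\le\Gamma$, Markov's inequality gives the second bound.

\emph{Step 4: tails.} Let $P(t)=\sup_{\|c\|_2\le1}\mu(\re f_c\ge t)$. For $t\ge1$, apply \eqref{eq:greedy} at $t_1=\min\{t,t_0\}$. If $\re f_c\ge(1+4\kappa)t$, then either $\re f_b\ge t_1^2$ or $\re f_{c-b/t_1}\ge4\kappa t$. Since $\|c-b/t_1\|_2\le\kappa$,
\[
P\big((1+4\kappa)t\big)\le2e^{-t_1^2}+P(4t)\le2e^{-t_1^2}+P\big((1+4\kappa)2t\big).
\]
The function $P$ vanishes beyond $\sqrt N$. Iteration therefore gives
\[
P\big((1+4\kappa)t\big)\le4e^{-t^2}+CN^{-2\Lambda}\log N .
\]

Fix $\beta'\in(\beta,1)$. Take $\kappa$ small, and apply the last bound to finitely many rotations of $c$. This shows that $Y=\min\{|f_c|^2,\Lambda\log N\}$ satisfies $\mu(Y\ge y)\le Ce^{-\beta'y}$ for all $y\ge0$. Hence $\int Y^pd\mu\le Cp!/\beta'^p$ for every $p$. Part (i) gives $\int Y^pd\mu\le p!+o(1)$ for each fixed $p$. Dominated convergence in the series $\sum_p\beta^p\int Y^pd\mu/p!$ proves (ii). \qed

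\end{document}
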